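# How Fast Must Inhibition Be to Exclude Chaos in Leaky Integrate-and-Fire Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of leaky integrate-and-fire neurons with instantaneous inhibition do not amplify infinitesimal perturbations, whereas simulations with slower synapses show chaos. Here we ask which synapses exclude a positive Lyapunov exponent for every network size, connectivity and choice of delays. We consider identical neurons with constant suprathreshold drive, and analytic synaptic currents that decay faster than the membrane potential and evoke a single-peaked response. We find an exact critical strength $w_c$. If all synapses are inhibitory and at least this strong, no positive exponent occurs. For every weaker inhibitory strength we design delays that make a globally coupled network with identical synapses chaotic, on an open set of initial spike times and robustly under parameter changes. If self-connections are allowed, a single subcritical or excitatory synapse among suitably chosen strong inhibitory ones suffices. For exponential currents, $w_c=(I-V_\Theta)(\beta^{1/(\beta-1)}-1)$, where $I$ is the drive, $V_\Theta$ the threshold and $\beta>1$ the ratio of membrane to synaptic time constant. For currents that rise continuously from zero, $w_c$ is infinite, so that no synapse of this kind is fast enough to exclude chaos in all networks.

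**Keywords:** inhibitory networks, synaptic time scale, spike timing, stability, transition to chaos

## I. Introduction

Cortical neurons fire irregularly, and the theory of balanced networks originally linked this irregularity to chaos (van Vreeswijk and Sompolinsky, 1996). Inhibitory integrate-and-fire networks show that the two can be separated. With instantaneous synapses their dynamics is stable against small perturbations (Jin, 2002; Zillmer et al., 2006; Jahnke et al., 2008), although it may stay irregular for very long times and respond strongly to finite perturbations (Monteforte and Wolf, 2012).

Real synaptic currents have a finite duration. Simulations of random networks show that stability survives short durations and gives way to chaos at longer ones (Jahnke et al., 2009; Zillmer et al., 2009; Angulo-Garcia and Torcini, 2014; see also Puelma Touzel, 2016). The available analytical criteria refer to the activity that a network produces. The locking theorem of Gerstner et al. (1996) concerns coherent oscillations, and the criterion of Banerjee (2006) rests on statistical assumptions about the spike trains. Closest to the present work, Jahnke et al. (2009) showed that perturbations cannot grow along a pattern in which no neuron fires while one of its inhibitory postsynaptic potentials is still building up. They constructed stable and unstable periodic patterns, and left the location and mechanism of the transition to chaos open.

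This raises a question about the synapse itself. Can one tell from a single postsynaptic potential that *no* network built from such synapses is chaotic?

In this article we answer this question exactly for leaky integrate-and-fire neurons with the synaptic currents specified in Section II. Chaos is impossible if and only if one pulse, received just below threshold, keeps the neuron from firing until the postsynaptic potential has peaked. Sufficiency follows from a short estimate that makes the condition of Jahnke et al. automatic. The main work is the converse. However slightly the inequality fails, the spike times of a suitably designed network approximate any prescribed smooth map on a compact trapping region, and they can be robustly chaotic. The threshold refers to the worst case over networks. A particular network may remain stable beyond it.

## II. Network model

We consider $N$ identical neurons and measure time in units of the membrane time constant:

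$$\frac{dV_i}{dt}=I-V_i-\sum_{j,k}w_{ij}\,g(t-t_{jk}-\tau_{ij}).\tag{1}$$

Here $t_{jk}$ is the $k$th spike time of neuron $j$ and $\tau_{ij}>0$ is a delay. A connection is inhibitory if its strength $w_{ij}$ is positive, excitatory if it is negative, and absent if it is zero. A neuron fires on reaching $V_\Theta>0$ and is reset to $0$. We assume $b:=I-V_\Theta>0$, so an isolated neuron has period $T^{\rm free}=\ln(I/b)$.

The kernel $g$ vanishes for negative arguments. On $[0,\infty)$ it is nonnegative and real analytic, has integral one, and satisfies $g(s)\le Ce^{-(1+\kappa)s}$ for some $\kappa>0$. The postsynaptic potential is $h(s)=\int_0^se^{u-s}g(u)\,du$, so $h'=g-h$. We assume that it has a single peak: $h'>0$ on $(0,T_d)$ and $h'<0$ on $(T_d,\infty)$.

Exponentials $\beta e^{-\beta s}$, $\alpha$-functions and differences of exponentials qualify if their rates exceed one, since they are log-concave and hence so is $h$. With $H=\int_0^\infty e^ug(u)\,du$, our assumptions give

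$$e^sh(s)\nearrow H,\qquad e^sh'(s)\to-H\quad(s\to\infty),\qquad h(s)+|h'(s)|\le Ce^{-s}.\tag{2}$$

It is convenient to use $Q=I-V$. A neuron fires when $Q$ falls to $b$. Synaptic currents may be *erased* at reset, as in Jahnke et al. (2009), or *persist*. These conventions give, respectively,

$$Q(t)=Ie^{-(t-t_0)}+\sum_{r>t_0}w_r\,h(t-r),\qquad Q(t)=V_\Theta\sum_{t_0\le t}e^{-(t-t_0)}+\sum_rw_r\,h(t-r).\tag{3}$$

In the first formula $t_0$ is the neuron's last spike time, and in the second it runs over all its spike times. The pulses arrive at times $r$ with strengths $w_r$, and we call $t-r$ the *age* of a pulse. Unless stated otherwise, our results hold for both conventions.

An initial condition is a *history*: a finite list of spikes before the starting time, at least one per neuron, for which (3) gives $Q>b$ at the start. A trajectory is *regular* if no pulse reaches a neuron exactly at one of its spike times and all threshold crossings have nonzero slope. Every spike time is then a differentiable function of the history.

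By (3), a new spike time $t$ solves

$$b=\sum_af_a(t-t_a),\tag{4}$$

where the $t_a$ are earlier spike times and $f_a(s)$ is either a positive multiple of $e^{-s}$ or of the form $w_{ij}h(s-\tau_{ij})$. Infinitesimal shifts $\delta_a$ of the earlier spikes therefore shift the new one by

$$\delta=\sum_ap_a\delta_a,\qquad p_a=\frac{f_a'(t-t_a)}{\sum_{a'}f_{a'}'(t-t_{a'})},\qquad\sum_ap_a=1\tag{5}$$

(cf. Banerjee, 2006; Jahnke et al., 2009). Let $\Delta(t)$ be the largest absolute shift of any spike up to time $t$. The largest Lyapunov exponent $\lambda$ of a regular trajectory is $\limsup t^{-1}\ln\Delta(t)$, maximized over perturbations of the history. A common shift of all spikes shows that $\lambda\ge0$. By *chaos* we mean $\lambda>0$.

## III. Results

### A. The critical strength

Suppose a pulse of strength $w$ hits an otherwise free neuron just below threshold. At age $s$, the distance to threshold is $wh(s)-b(1-e^{-s})$. This stays nonnegative up to the peak precisely if $w$ is at least

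$$w_c:=b\sup_{0<s\le T_d}\frac{1-e^{-s}}{h(s)}.\tag{6}$$

Theorems 1 and 3 below show that **a chaotic network whose synapses all have strength $w>0$ exists if and only if $w<w_c$.** We first evaluate (6) in the two main cases.

1. **Exponential currents.** The quotient in (6) equals $\int_0^se^u\,du\big/\int_0^se^ug(u)\,du$. It increases strictly because $g$ decreases. Since $T_d=\ln\beta/(\beta-1)$ and $h(T_d)=g(T_d)=e^{-T_d}$,
$$w_c=(I-V_\Theta)\left(\beta^{1/(\beta-1)}-1\right).\tag{7}$$
If $w\ge(e-1)b$, no $\beta>1$ permits chaos. Otherwise chaos is possible exactly for $1<\beta<\beta_c$, where $\ln\beta_c/(\beta_c-1)=\ln(1+w/b)$. For example, $I=4$, $V_\Theta=1$ and $w=0.33$ give $\beta_c\approx35$. The balanced scaling with $K$ inputs per neuron, $w=J_0/\sqrt K$ and $I=I_0\sqrt K$, gives $\beta_c\sim(I_0/J_0)K\ln K$.

2. **Currents with a rise time.** If $g(0)=0$, then $h(s)=O(s^2)$ and $w_c=\infty$, however brief the current is.

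### B. Stability at and above the critical strength

We say that two trajectories have the same *order of events* if corresponding spikes have the same terms in (4), counting only pulses that have already arrived.

**Theorem 1.** *Let every connection have strength at least $w_c$.*

*(i) Along every regular trajectory, infinitesimal shifts stay bounded, so $\lambda=0$. The finite shifts between two regular trajectories with the same order of events also stay bounded.*

*(ii) Suppose in addition that all strengths exceed $w_c$, the network is strongly connected, currents are erased at reset, and every neuron fires in each time interval of some fixed length $T$. Then these shifts converge exponentially to a common constant.*

*Proof.* Let a pulse of strength $w$ arrive at a time $r$ after the start, and let the neuron next fire at $r+s$. We have $Q(r)>b$. All other currents are inhibitory, so $dQ/dt\ge-Q+wg(t-r)$ until the spike. Hence

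$$b>be^{-s}+wh(s).\tag{8}$$

For $w\ge w_c$ this forces $s>T_d$. Apart from finitely many initial spikes, all pulses in (4) are thus older than $T_d$. Every $f_a'$ is then negative, and (5) is a convex combination of earlier shifts.

For two trajectories, subtract their equations (4) and apply the mean value theorem to each term. The intermediate ages also exceed $T_d$, so we again obtain a convex combination. This proves (i).

For (ii) we adapt the propagation argument that Jahnke et al. (2009) gave for instantaneous pulses. By (8) and continuity, all ages eventually lie in a compact subset of $(T_d,\infty)$. The number of terms in (4) is bounded, so all weights are at least some $p>0$.

Put $T'=T+\max\tau_{ij}$, and let $J(t)$ be the smallest interval containing the shifts of the spikes in $[t-T',t]$. It contains all later shifts. Fix a spike in $(t,t+T]$ with shift $\delta_0$. Following directed paths, we find that by time $t+NT'$ every neuron has fired a spike linked to this one by a chain of terms in (4). Each further spike of a neuron is linked to its previous one.

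Every spike in $[t+NT',t+(N+1)T']$ therefore has such a chain of length at most $k$, with $k$ independent of $t$. Its shift lies in $p^k\delta_0+(1-p^k)J(t)$. Thus $|J(t+(N+1)T')|\le(1-p^k)|J(t)|$. ∎

### C. Continuous onset

For exponential currents, the exponent cannot jump at $w_c$, even in the worst case.

**Proposition.** *Let $g(s)=\beta e^{-\beta s}$, and let all strengths be at least $w$, where $b/\beta<w<w_c$. Let $s_*\in(0,T_d)$ solve $wh(s_*)=b(1-e^{-s_*})$. Every regular trajectory satisfies*

$$\lambda\le\frac{1}{\min(s_*,T^{\rm free})}\ln\left(1+\frac{2b\,h'(s_*)}{h(s_*)\,(b-wg(s_*))}\right).\tag{9}$$

*In particular $\lambda=O(w_c-w)$ as $w\nearrow w_c$, uniformly over networks.*

*Proof.* We again ignore finitely many initial spikes. By (8), all ages in (4) exceed $s_*$. Let $s$ be the smallest age and $S$ the total current at firing. Since the last arrival, the current has been $S/g(s)$ times the kernel, so the argument for (8) gives

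$$S<b\,\frac{g(s)(1-e^{-s})}{h(s)}=b\,\frac{\int_0^se^{-v}dv}{\int_0^se^{(\beta-1)v}dv}.$$

The right side is below $b$, decreases in $s$, and equals $wg(s_*)$ at $s_*$. The slope at threshold therefore obeys $-\sum_af_a'=b-S>b-wg(s_*)>0$.

Since $h'/h$ decreases, (4) shows that the positive $f_a'$ sum to at most $b\,h'(s_*)/h(s_*)$. Hence $\sum_a|p_a|$ is at most the argument of the logarithm in (9). Each $t_a$ precedes the new spike by at least $\min(s_*,T^{\rm free})$, which proves (9). The quotient in (6) has derivative one at $T_d$, so $T_d-s_*$ and $h'(s_*)$ are $O(w_c-w)$. ∎

### D. A subcritical synapse extrapolates spike times

From now on we fix a strength $w\ne0$ with $w<w_c$. It may be negative. We describe two idealized operations on spike times, which the Appendix realizes in networks. The input times $x,z$ and the output time $y$ are deviations from a fixed schedule.

**Linear gate.** By (2), a pulse of strength $bce^L/H$ that arrives at time $x-L$ contributes $bce^{x-y}$ to $Q(y)$ in the limit $L\to\infty$. One or two such pulses give

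$$Q_\infty(y)=b(c_1e^x+c_2e^z)e^{-y},\qquad\text{with firing at}\quad y=\ln(c_1e^x+c_2e^z).\tag{10}$$

Here $c_1>0$ and $c_2\ge0$ are arbitrary. The case $y=x$ is a *copy*.

**Special gate.** Put $G(s)=e^s(b-wh(s))$, so that $G'(s)=e^s(b-wg(s))$. We claim that there is an age $s_0>0$ with

$$G(s)<G(s_0)\ \text{ for all }s<s_0,\qquad G'(s_0)>0,\qquad wh'(s_0)>0,\qquad g'(s_0)\ne0.\tag{11}$$

If $w<0$, then $G$ increases, and any $s_0>T_d$ with $g'(s_0)\neq0$ will do. If $0<w<w_c$, then $G\le b$ on $(-\infty,0]$, whereas (6) gives $\max_{[0,T_d]}G>b$. By analyticity, $G'$ and $g'$ have finitely many zeros in $[0,T_d]$. Choose a level strictly between $b$ and this maximum which $G$ does not take at any of these zeros. The first point $s_0$ at which $G$ reaches that level lies in $(0,T_d)$ and satisfies (11).

Now combine an old, strong pulse with a pulse of strength $w$ that arrives at $z-s_0$:

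$$Q_\infty(y)=(b-wh(s_0))\,e^{x-y}+wh(s_0+y-z).\tag{12}$$

With $s=s_0+y-z$, the inequality $Q_\infty>b$ is equivalent to $G(s)<G(s_0)e^{x-z}$. By (11) there is $\eta>0$ such that, for $|x-z|<\eta$, the first threshold crossing is transversal and occurs at the solution of $G(s)=G(s_0)e^{x-z}$ near $s_0$. We take $|x-z|<\eta$ as the domain of the gate.

The output can be written as $e^y=e^z\psi(e^{x-z})$, where $\psi=e^{s-s_0}$ is analytic. Differentiation gives $\psi'=(b-wh(s_0))/(b-wg(s))$. Hence, by (11),

$$\psi(1)=1,\qquad m:=\psi'(1)=1+\frac{wh'(s_0)}{b-wg(s_0)}>1,\qquad q:=\tfrac12\psi''(1)\ne0.$$

To first order, $y=mx-(m-1)z$. The gate thus extrapolates its input times, and it is also nonlinear.

### E. Arbitrary smooth dynamics below the critical strength

We consider two types of globally coupled networks, with freely chosen delays.

- **Type (a).** One connection has strength $w$. All others, including self-connections, are inhibitory and stronger than an arbitrarily prescribed bound.
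- **Type (b),** for $w>0$. All connections between distinct neurons have strength $w$, and there are no self-connections.

**Theorem 2.** *Let $w\ne0$ and $w<w_c$. Let $\Omega\subset\mathbb R^d$ be compact and nonempty, let $F$ be $C^1$ near $\Omega$ with $F(\Omega)\subset\operatorname{int}\Omega$, and let $\epsilon>0$. There is a network of type (a), and for $w>0$ also one of type (b), with the following property.*

*For an open set of histories, the trajectories are regular, and the relative spike times $\xi_k=(t_{ik}-t_{0k}-c_i)_{i=1}^d$ of certain neurons $0,\dots,d$ satisfy*

$$\xi_k\in\Omega,\qquad|\xi_{k+1}-F(\xi_k)|<\epsilon\qquad\text{for all }k\ge0.$$

*The $c_i$ are constants, and every point of $\operatorname{int}\Omega$ occurs as $\xi_0$. The property persists under all sufficiently small changes of the strengths and delays.*

The proof has two parts. We first compose ideal gates and then replace them by neurons.

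A *program* is a finite sequence of gates, each acting on inputs or on earlier results. Its inputs are a reference time $x_0$ and the times $x_0+\xi^{(i)}$, $i=1,\dots,d$. All gates commute with a common time shift, so we may take $x_0=0$.

**Lemma 1.** *Every $C^1$ map from a neighborhood of $\Omega$ to $\mathbb R^d$ can be approximated by programs, uniformly on $\Omega$ together with its first derivatives.*

Universal approximation by spike times goes back to Maass (1997), who used both excitation and inhibition. Exponentiated spike times appear in Mostafa (2018). Extracting a square from a nonzero second derivative is a standard device (e.g. Kidger and Lyons, 2020). The difficulty here is that the gain $m-1$ and the operating range $\eta$ may both be arbitrarily small.

*Proof.* We represent a time $x$ by $u=e^x-1>-1$, so the reference is $u=0$. Linear gates provide all constants above $-1$ and all convex combinations. The special gate becomes

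$$\Psi(u,v)=(1+v)\,\psi\!\left(\frac{1+u}{1+v}\right)-1=v+m(u-v)+(u-v)^2\chi(u,v),\tag{13}$$

where $\chi$ is analytic near the diagonal and $\chi(0,0)=q$.

1. **Amplification with small distortion.** Let $J\subset(-1,\infty)$ be a compact interval containing $0$, and let $\epsilon>0$ and $0<\rho\le1$. We construct a program $U$ with $U(0)=0$ and $|\frac{d}{dv}U(\rho v)-1|\le\epsilon$ on $J$.

   We may assume that $\epsilon<1$ and $J'=(1+\epsilon)J\subset(-1,\infty)$. For small $\sigma>0$, the program $B(u)=\Psi(u,(1-\sigma)u)$ is defined on all of $J'$. Put $\mu=1+(m-1)\sigma$. By (13), $B(0)=0$ and $|\ln(B'(u)/\mu)|\le C\sigma^2|u|$ on $J'$, with $C$ independent of $\sigma$.

   Choose $n$ with $\rho\mu^n\ge1$ and set $U(u)=B^n(u/(\rho\mu^n))$. The initial rescaling is a convex combination with the reference. Write $u_k(v)=B^k(\mu^{-n}v)$, so that $u_n(v)=U(\rho v)$.

   We show by induction that $|\mu^{n-k}u_k'-1|\le\epsilon$ on $J$ for $k\le n$. If this holds for all $j<k$, then $u_j(J)\subset\mu^{j-n}J'$ for these $j$, and
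   $$|\ln(\mu^{n-k}u_k')|\le C'\sigma^2\sum_{j<n}\mu^{j-n}\le\frac{C'\sigma}{m-1}.$$
   A sufficiently small $\sigma$, independent of $n$, closes the induction.

2. **Polynomials on a small scale.** Call a function $R$ *attainable* if there are programs $C_\rho$ such that $\rho^{-1}C_\rho(\rho u)\to R(u)$ in $C^1$ on compact sets as $\rho\to0$. Compositions of attainable functions are attainable. So are constants, convex combinations and, by (13), $mu-(m-1)v$. These yield multiplication by $m$, by $-(m-1)$ and by every number in $[0,1]$, and hence all affine functions.

   Next, consider the program
   $$W(u)=\frac{(m-1)\Psi(u,0)+m\Psi(0,u)}{2m-1}=qu^2+O(u^3).$$
   Take $U$ from step 1 with $J=[-\frac12,\frac12]$ and $\epsilon=\rho$. The function $\rho^{-1}U(W(\rho u))$ vanishes at $0$, and its derivative is $\rho^{-1}(1+O(\rho))(2q\rho u+O(\rho^2))\to2qu$. Thus squares are attainable, and so are products and all polynomials.

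3. **Return to full scale.** In the variables $u$, approximate a component of the given map in $C^1$ by a polynomial $R$ with values above $-1$ on the compact set in question. Choose $J$ with $0$ and these values in its interior. Then $u\mapsto U(C_\rho(\rho u))$ is a program, and it approximates $R$ in $C^1$ when $\rho$ and $\epsilon$ are small. ∎

The network runs the program repeatedly, feeding the outputs of each *pass* into the next. The following lemma is proved in the Appendix. We write $\Delta_k$ for the largest absolute shift up to the end of pass $k$, counting the history as pass $0$.

**Lemma 2.** *Let a program compute a map $\tilde F$ with $\tilde F(\Omega)\subset\operatorname{int}\Omega$. There are constants $D,C_1$ such that, for all large $L$, there is a network of type (a), and for $w>0$ one of type (b), with an open set of histories having the following properties.*

*The trajectories are regular. Neurons $0,\dots,d$ fire once in each pass, and a pass lasts $2LD+o(1)$. Moreover $\xi_k\in\Omega$ and*

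$$\xi_{k+1}=\tilde F(\xi_k)+o(1).\tag{14}$$

*The set contains a history for each $\xi_0\in\operatorname{int}\Omega$, depending continuously on $\xi_0$. At each history, any prescribed $\delta\xi_0$ is produced by a perturbation with $\Delta_0\le|\delta\xi_0|$ and*

$$\delta\xi_{k+1}=\tilde F'(\xi_k)\,\delta\xi_k+o(1)\Delta_k,\qquad\Delta_{k+1}\le(1+o(1))\Delta_k+C_1|\delta\xi_k|.\tag{15}$$

*The terms $o(1)$ vanish as $L\to\infty$, uniformly in $k$ and in the history. All this remains true if the strengths have relative errors, and the delays absolute errors, of at most $e^{-L}$.*

Theorem 2 follows by choosing $\tilde F$ close to $F$ with Lemma 1 and then taking $L$ large.

### F. Robust chaos

**Theorem 3.** *Let $w\ne0$ and $w<w_c$. There is a network of type (a), and for $w>0$ also one of type (b), in which $\lambda$ is bounded below by a positive constant on a nonempty open set of histories. This persists under all sufficiently small changes of the strengths and delays.*

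*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Take $\Omega=\{\frac12\le|\xi|\le2\}$ and the angle-doubling map $F(\xi)=\xi^2/|\xi|^2$. Choose a program within $\epsilon=1/20$ of $F$ in $C^1$, and apply Lemma 2.

The perturbation of the angle is $\alpha_k=\operatorname{Im}(\delta\xi_k/\xi_k)$, and $F'(\xi_k)\delta\xi_k=2i\alpha_kF(\xi_k)$. With $C_2=8C_1+2$, we show that the inequalities

$$|\delta\xi_k|\le2|\alpha_k|,\qquad\Delta_k\le C_2|\alpha_k|\tag{16}$$

hold for all $k$. They hold at $k=0$ for $\delta\xi_0=i\xi_0$.

Assume (16) at $k$. For large $L$, (14) and (15) give

$$|\xi_{k+1}-F(\xi_k)|\le2\epsilon,\qquad|\delta\xi_{k+1}-2i\alpha_kF(\xi_k)|\le3\epsilon|\alpha_k|.$$

Consequently $|\alpha_{k+1}-2\alpha_k|\le\frac{7\epsilon}{1-2\epsilon}|\alpha_k|$, and so $|\alpha_{k+1}|\ge\frac32|\alpha_k|$. It follows that

$$|\delta\xi_{k+1}|\le3|\alpha_k|\le2|\alpha_{k+1}|,\qquad\Delta_{k+1}\le\left(\tfrac54+o(1)\right)C_2|\alpha_k|\le C_2|\alpha_{k+1}|.$$

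This is (16) at $k+1$. The perturbation of the relative spike times thus grows at least like $(3/2)^k$, and $\lambda\ge\ln(3/2)/(2LD+1)$. ∎

These networks also reproduce every orbit of the doubling map. Start from $\xi_0=e^{i\vartheta_0}$ and lift the angles so that $\vartheta_{k+1}=2\vartheta_k+e_k$ with $|e_k|\le\arcsin2\epsilon$. The sum $\Theta=\vartheta_0+\sum_k2^{-k-1}e_k$ is continuous in $\vartheta_0$ and stays within a bounded distance of it, so it takes every real value. For all $k$ we have $|\vartheta_k-2^k\Theta|\le\arcsin2\epsilon$.

## IV. Discussion

For leaky integrate-and-fire neurons with the currents of Section II, we have determined which synapses exclude chaos in all networks. If every strength is at least $w_c$, each spike averages the perturbations of earlier spikes. Below $w_c$, a neuron can fire while an inhibitory potential is still growing, and the corresponding weight in (5) is negative. This effect can be accumulated, so that even an arbitrarily small amount of it permits robust chaos. Type (a) shows that the hypothesis of Theorem 1 cannot be dropped for even one synapse. Type (b) shows that heterogeneous delays alone suffice.

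The results also delimit the robustness seen in simulations. With exponential currents, stability extends to a nonzero synaptic time that depends only on the neuron and the weakest synapse. There is no such network-independent guarantee once the current has a rise time, or once a single excitatory connection is present. Stability observed in those cases depends on the particular network or its activity.

The chaotic networks constructed here have long, specially arranged delays, and either very strong synapses or very many neurons. They prove that (6) is sharp, but they do not locate the transition in a given random network, for which (6) provides only a bound. Theorem 1 also makes no statement about finite perturbations that change the order of events. It remains open how small a chaotic network can be at a given distance from $w_c$.

## Appendix

We prove Lemma 2. The program is fixed, and all symbols $O$ and $o$ refer to $L\to\infty$.

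**Arrangement of the program.** By inserting copies, and an idle special gate if necessary, we arrange the program in $D$ steps as follows. Here $x_n$ denotes the result of step $n$.

- The first $d+1$ steps copy the inputs, which are not used otherwise. The last $d+1$ steps copy the reference and the $d$ results, and they supply the inputs of the next pass.
- The arguments of a gate come from distinct steps, fewer than $D$ steps earlier.
- The special gates occupy exactly one residue class modulo some $\ell\ge5$ that divides $D$.
- A special gate at step $n$ acts on $(x,z)=(x_{n-2},x_{n-1})$. Step $n-1$ copies $x_{n-3}$ and is used nowhere else. The result $x_n$ is used only by a copy at step $n+1$. Steps $n-3,\dots,n+1$ are not among the first or last $d+1$.

Let $A-1$ bound the moduli of all results for inputs $(0,\xi)$ with $\xi\in\Omega$. Fix $\tau_1=2A+2$, and $\tau_0>0$ with $2\tau_0(I+2|w|\max g)<V_\Theta$.

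**Neurons.** Step $n$ is scheduled at time $2Ln$. A spike of this step fired at $2Ln+x$ has *deviation* $x$.

In type (a), each step of a pass has its own neuron, with two exceptions: all special steps $n$ share one neuron, and all the steps $n-1$ share another. In type (b), each step of a pass has a group of $M=\lceil e^{2LD-L/2}\rceil$ neurons, and its result is read from the first member.

The scheduled interspike interval $\Pi$ is $2L\ell$ for the two shared neurons and $2LD$ for all others. Neurons $0,\dots,d$ are those of the last $d+1$ steps, and $c_i=2Li$.

**Connections.** A neuron that executes step $n$ receives four kinds of connections.

1. *Signal.* For each term $ce^{x_j}$ of its linear gate, it receives total strength $bce^L/H$ from step $j$, with delay $2L(n-j)-L$. A special gate receives the same from step $n-2$, with $c=1-wh(s_0)/b>0$. In type (b) this strength is rounded to a multiple of $w$. It is supplied by $O(e^L)$ members of the source group, the same ones for all members of the target group.
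2. *Special.* A special gate receives one connection of strength $w$ and delay $2L-s_0$ from the first neuron of step $n-1$. In type (a) this is one and the same connection for all special gates.
3. *Hold.* In type (a) this is a self-connection of strength $e^{\Pi-L/2}$. In type (b) it consists of the connections from all other members of the group. The delay is $\tau_0$.
4. *Filler.* All remaining pairs are also connected. In type (a) we use delay $\tau_1$ and a fixed strength above the prescribed bound. In type (b) the delay from step $j$ is $\tau_1+2L\,((n-j)\bmod D)$.

The arrangement of the program ensures that no ordered pair is used twice. For large $L$ the networks are of the required types. The permitted parameter errors change the signal and special contributions near firing by $O(e^{-L})$, and the other bounds below by constant factors. They therefore do not affect the argument.

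**Histories.** We prescribe the spikes of steps $1-D,\dots,0$ and start at time $L/2$. We require that deviations within each step differ by less than $1/L$, that deviations outside the last $d$ steps have modulus below $1/L$, and that $\xi_0\in\operatorname{int}\Omega$. This set is open. It contains the history whose deviations are the components of $\xi_0$ in the last $d$ steps and zero elsewhere. The estimate in item 1 below shows that $Q>b$ at the start.

**Induction over steps.** Shift time so that the reference input of the current pass has deviation zero. Assume that

- exactly the scheduled spikes have occurred before step $n$;
- deviations within each earlier step differ by less than $1/L$;
- deviations $j\ge0$ passes back have modulus at most $A+j$;
- the arguments of step $n$ lie in a fixed small compact neighborhood of their ideal values, inside the domain of the gate.

Let $\Gamma$ be the output of the ideal gate for these arguments. We choose the neighborhood so that $|\Gamma|\le A-\frac12$.

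1. **No spike occurs early.** Let $t_0$ be the last spike time of any neuron. Only the special connection can be excitatory, and its pulses are widely spaced. The excitatory current is therefore at most $2|w|\max g$, and its contribution to $Q$ is bounded. By the choice of $\tau_0$, the neuron cannot fire within $2\tau_0$ of a reset.

   The hold pulses arrive at $t_0+\tau_0+o(1)$. By (2), $h(s)\ge c'e^{-s}$ for $s\ge\tau_0/2$, with $c'>0$. Hence, for some $c''>0$,
   $$Q(t)\ge c''e^{L/6}-O(1)>b\qquad\text{for }2\tau_0\le t-t_0\le\Pi-2L/3.$$
   Neurons not scheduled for step $n$ thus stay silent beyond time $2Ln+L$. For those that are scheduled, only $y=t-2Ln\ge-3L/4$ remains to be examined.

2. **Unintended terms are negligible.** For the moment we omit the hold pulses emitted in step $n$ itself. For $|y|\le A$, the following table lists all terms of $Q$ other than the signal and special pulses intended for this step.

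   | Term | Total strength per pass | Minimal age, up to $O(1)$ |
   |---|---|---|
   | the neuron's own earlier resets | $O(1)$ | $\Pi$ |
   | hold pulses, and fillers in type (b) | $O(e^{\Pi-L/2})$ | $\Pi$ |
   | other signal pulses | $O(e^L)$ | $3L$ |
   | other special pulses, and fillers in type (a) | $O(1)$ | $2L$ |

   The next fillers in type (b) arrive only after $y=A$, by the choice of $\tau_1$. Earlier passes repeat the listed terms, with bounds that decrease geometrically in the ratio $e^{1-2LD}$. By (2), the sum of $|f_a|+|f_a'|$ over all these terms is $O(e^{-L/2})$.

   For $-3L/4\le y\le-A$, the unintended terms are nonnegative, except possibly earlier special pulses, whose sum is $o(1)$.

3. **The scheduled spike occurs.** For $y\ge-3L/4$, the intended signal pulses have age at least $L/4-O(1)$. By (2), their contribution and its derivative equal those in (10) or (12) up to factors $1+o(1)$. The intended special pulse contributes the second term of (12).

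   The limit $Q_\infty$ exceeds $b$ for $y<\Gamma$ and crosses $b$ transversally at $\Gamma$. As $y\to-\infty$, its signal term diverges while its special term stays bounded. Together with item 2, this shows that the neuron first reaches threshold at $y=\Gamma+o(1)$, with slope bounded away from zero. The estimate is uniform over the compact set of arguments.

   Members of one group receive the same signal and special pulses. Their functions $Q$ differ by $O(e^{-L/2})$ near $\Gamma$, so they fire within $O(e^{-L/2})<1/L$ of one another. In particular they all fire before any hold pulse of step $n$ arrives, which justifies omitting those pulses.

A pass consists of a fixed number of smooth gates, so the errors within it add up to $o(1)$. The reference therefore moves by $o(1)$, Eq. (14) holds, and $\xi_{k+1}\in\operatorname{int}\Omega$. The next pass is compared with the ideal program at the actual input $\xi_{k+1}$, so errors do not accumulate across passes. This restores all the induction hypotheses.

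The trajectories are regular. Signal pulses arrive at least $L-O(1)$ away from any spike of their target. Special pulses arrive before a spike, and hold pulses and fillers of type (b) after one, with margins bounded away from zero. Fillers of type (a) arrive during steps in which their target is silent.

**Perturbations.** In the history, shift all spikes in each of the last $d$ steps by the corresponding component of $\delta\xi_0$, and leave the other spikes fixed. Then $\Delta_0\le|\delta\xi_0|$.

Now apply items 2 and 3 to the weights in (5). The intended pulses from step $j$ have total weight $\partial\Gamma/\partial x_j+o(1)$, shared equally among them up to factors $1+o(1)$. All other terms have total absolute weight $o(1)$. The shifts within a group thus agree, and follow the linearized ideal gate, up to $o(1)$ times the largest earlier shift. Within one pass, that largest shift grows at most by a factor independent of $L$.

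Let $x_n^*(\xi)$ be the ideal result of step $n$ for the input $(0,\xi)$, and let $\delta_{\rm ref}$ be the shift of the reference input. Since all gates commute with a common shift, the chain rule gives, for every spike of step $n$ in pass $k+1$,

$$\delta=\delta_{\rm ref}+\nabla x_n^*(\xi_k)\cdot\delta\xi_k+o(1)\Delta_k.$$

Subtracting the reference output from the other outputs gives the first relation in (15). The second follows from $|\delta_{\rm ref}|\le\Delta_k$, with $C_1=\max_{n,\,\xi\in\Omega}|\nabla x_n^*(\xi)|$. ∎
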